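\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BFI}{{\rm BFI}}
\newcommand{\com}{{\rm com}}
\newcommand{\se}{{\rm se}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cI}{{\mathcal I}}

\title{\bf Bayesian Federated Inference for logistic regression when the
centers cannot fit the model on their own}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicenter studies are often set up because no single center has enough data
for the regression model of interest. Bayesian Federated Inference (BFI)
combines local posterior modes and Hessians after one round of communication.
Its theory, like that of related one-shot estimators, assumes that every center
is large and can estimate the model by itself. We show that for logistic
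regression this assumption can be dropped. A center may be arbitrarily small,
its covariates collinear and its outcomes separated. The error is controlled by
the sum $r$ of the ranks of the local design matrices. Consider a correctly
specified model of fixed dimension, with bounded covariates, parameters and
prior precisions, and a well-conditioned combined design of $n$ individuals.
Then the BFI estimator is within $O_p(r/n)$ of the combined-data estimator if
$r=o(n)$, and it is efficient if $r=o(\sqrt n)$. We also give versions for
growing dimension and for center-specific intercepts. The order $r/n$ is
attained even by identical centers, and Taylor expansions of any higher fixed
order do not improve it uniformly over designs. The main tool is a bound on the
expected log likelihood ratio by a constant times the rank. It holds for every
design, provided that the outcome probabilities are bounded away from zero and
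one. Proofs are given in the appendices.
\end{abstract}

\section{Introduction}
A hospital that joins a multicenter study may contribute only a handful of
patients. It may have seen no events, or only women, or only one of the
treatments. Its data then do not determine the parameters of a logistic
regression model, and the local maximum likelihood estimate may not exist. This
is harmless if all records can be merged. If they cannot, and the centers
exchange only fitted models, it is not clear what the fit from such a hospital
does to the final result.

Bayesian Federated Inference (BFI) was proposed by Jonker, Pazira and Coolen
\cite{JPC1} and extended by them to heterogeneous centers \cite{JPC2}. Each
center computes a maximum a posteriori (MAP) estimate under a Gaussian prior,
together with the Hessian at that estimate. A server adds the resulting
quadratic approximations and corrects for the priors. Thanks to the priors,
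this can be done for any data. The efficiency proofs in \cite{JPC2}, however,
require every local sample size to tend to infinity and every local Fisher
information matrix to be invertible. They do not cover the centers described
above.

The literature on distributed inference has the same restriction. Without
priors, BFI is the aggregated estimating equation estimator of Lin and Xi
\cite{LinXi}. Averages of local estimators are studied in \cite{ZDW,RN}, where
a number of centers of order $\sqrt n$ appears as the limit for efficiency.
Growing dimension is treated by Zhou et al.\ \cite{Zhou}, and heterogeneous
centers by Gu and Chen \cite{GuChen} and Guerre and Wang \cite{GW}. These
analyses expand each local estimator around the true value, so they need each
local estimator to be consistent. The recent general theory in \cite{GW}, for
example, assumes balanced, growing groups with well-conditioned variances.
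Schifano et al.\ \cite{Schifano} explain how the aggregate can be computed when
blocks are rank deficient. For small centers, Montagnani, Coolen and Jonker
\cite{MCJ} propose third order Taylor expansions and evaluate them by
simulation. Local fitting can also be avoided altogether by sharing polynomial
statistics of high degree \cite{PASS}, at the price of longer messages.

In this paper we ask what an individual center must be able to estimate for the
unmodified BFI estimator to be efficient. For logistic regression it need not
be able to estimate anything. Under boundedness conditions and a condition on
the \emph{combined} design, it suffices that the sum of the ranks of the local
design matrices is $o(\sqrt n)$, however the individuals are divided over the
centers on the basis of their covariates. This order cannot be improved. As
special cases we obtain, for logistic regression with bounded covariates, the
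efficiency of the estimator for clustered centers that was anticipated in
\cite{JPC2}, and an efficient estimator for center-specific covariates.

The proof does not expand the local estimators. We first bound the distance
between the BFI and the combined-data estimate by a sum of local log likelihood
ratios. This uses the inequality $|\sigma''|\le\sigma'$ for the logistic
function, which underlies the self-concordant analysis of Bach \cite{Bach}. We
then need a bound on the likelihood ratio for an arbitrary design. Chardon,
Pathak and Zhivotovskiy \cite{CPZ} recently proved that its expectation is at
most $r_\ell\log(en_\ell/r_\ell)$ for a design of rank $r_\ell$ with $n_\ell$
rows. They showed that for rank at least three the logarithm is needed if the
outcome probabilities may approach zero or one, and they removed it for rank
one and for Gaussian random designs. We remove it for every fixed design of
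every rank when the probabilities stay away from zero and one. This is what
makes our condition on the ranks sharp.

Section \ref{sec:frame} sets up the model and the estimator. Section
\ref{sec:main} contains the error bounds, and Section \ref{sec:sharp} shows
that their order is attained. Section \ref{sec:disc} is a discussion. Appendix
I contains the deterministic calculations, Appendix II the bound on the
likelihood ratio, and Appendix III the remaining proofs.

\section{The BFI framework for logistic regression}\label{sec:frame}
Individuals $i=1,\ldots,n$ are divided over centers $\cC_1,\ldots,\cC_L$ of
sizes $n_1,\ldots,n_L$. The covariate vectors $x_i\in\R^d$ and the division are
fixed, or conditioned upon. The outcomes $Y_i\in\{0,1\}$ are independent, with
\begin{equation}\label{model}
P(Y_i=1)=p_i=\sigma(x_i^t\theta),\qquad \sigma(s)=1/(1+e^{-s}).
\end{equation}
The MAP estimator on the combined data, for the prior
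${\mathcal N}(0,\Lambda^{-1})$, is denoted by $\widehat\theta_\com$. It is the
zero of
\[
U(\vartheta)=\sum_{i=1}^n x_i\{Y_i-\sigma(x_i^t\vartheta)\}-\Lambda\vartheta .
\]

Center $\ell$ fits a logistic model with covariate vectors $z_i$,
$i\in\cC_\ell$. We assume that $x_i=M_\ell^tz_i$ for a known matrix $M_\ell$,
so that the true local parameter is $M_\ell\theta$. The covariates may differ
arbitrarily between the centers. The following choices of $M_\ell$ give
settings considered in \cite{JPC2}.
\begin{enumerate}
\item All parameters are shared: $M_\ell$ is the identity matrix.
\item The centers are clustered: $M_\ell$ selects the shared coefficients and
the intercept of the cluster to which center $\ell$ belongs.
\item There is a center-specific covariate $\zeta_\ell$:
$M_\ell(\alpha_0,\alpha_1,\gamma)=(\alpha_0+\alpha_1\zeta_\ell,\gamma)$.
\item Some parameters are center-specific: $M_\ell$ selects the shared
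parameters and those of center $\ell$.
\end{enumerate}

With the prior ${\mathcal N}(0,\Lambda_\ell^{-1})$, center $\ell$ computes its
MAP estimate $\widehat\phi_\ell$ and the matrix
$\widehat A_\ell=\Lambda_\ell+\sum_{i\in\cC_\ell}
\sigma'(z_i^t\widehat\phi_\ell)z_iz_i^t$. The matrices $\Lambda$ and
$\Lambda_\ell$ are non-random and positive definite, and may be arbitrarily
close to zero. The server replaces each local log likelihood by its quadratic
Taylor polynomial at $\widehat\phi_\ell$ and maximizes the resulting log
posterior. This gives
\begin{equation}\label{bfi}
\widehat\theta_\BFI=\widehat A_\BFI^{-1}\sum_{\ell=1}^L
M_\ell^t\widehat A_\ell\widehat\phi_\ell,\qquad
\widehat A_\BFI=\Lambda+\sum_{\ell=1}^L
M_\ell^t(\widehat A_\ell-\Lambda_\ell)M_\ell .
\end{equation}
In settings 1, 2 and 4 these are the estimators of \cite[Appendix II]{JPC2}. In
setting 3, formula \eqref{bfi} takes the place of the least squares line
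through the estimated intercepts that is suggested there.

Let $r_\ell\ge1$ be the rank of the matrix with rows $z_i^t$, $i\in\cC_\ell$,
and put
\[
r=r_1+\cdots+r_L .
\]
For $l_\ell$ the log likelihood in center $\ell$, define the log likelihood
ratio
\[
T_\ell(\vartheta)=\sup_\phi\, l_\ell(\phi)-l_\ell(M_\ell\vartheta).
\]
It is finite also when the supremum is not attained. Norms are Euclidean or
operator norms, and $\|v\|_Q^2=v^tQv$.

\section{Centers of arbitrary size and design}\label{sec:main}

\subsection{A bound for every data set}
The first result does not assume that the model is correct. Let
$G=2\sum_\ell T_\ell(\widehat\theta_\com)$ be the drop in deviance when the
combined fit is replaced by separate maximum likelihood fits in the centers.

\begin{theorem}\label{thm:det}
For every data set and every $c\in\R^d$,
\[
\big|c^t(\widehat\theta_\BFI-\widehat\theta_\com)\big|\;\le\;
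\max_i\big|c^t\widehat A_\BFI^{-1}x_i\big|\;
\Big(\frac G2+\frac14\sum_{\ell=1}^L
\|M_\ell\widehat\theta_\com\|^2_{\Lambda_\ell}\Big).
\]
\end{theorem}

The proof is in Appendix I. The distances between the local estimates do not
appear in the bound. A separated center with a weak prior reports an extremely
large estimate, but adds only its drop in deviance to $G$.

\subsection{The likelihood ratio in a single center}
For a large center with a regular design, $2T_\ell(\theta)$ is approximately
chi-squared with $r_\ell$ degrees of freedom. For an arbitrary design, Chardon
et al.\ \cite[Proposition 2.1]{CPZ} proved that under model \eqref{model}
\begin{equation}\label{cpz}
\E\,T_\ell(\theta)\le r_\ell\log(en_\ell/r_\ell).
\end{equation}
In Appendix II we prove a bound that does not depend on $n_\ell$.

\begin{theorem}\label{thm:lr}
For every $a\in(0,\frac12]$ there is a constant $C_a\ge1$ with the following
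property. If \eqref{model} holds and $a\le p_i\le1-a$ for all $i\in\cC_\ell$,
then, for every sample size $n_\ell$ and all covariate vectors $z_i$,
\[
\E\,T_\ell(\theta)\le C_a\,r_\ell .
\]
\end{theorem}

\subsection{Performance of the BFI estimator}
Put $w_i=p_i(1-p_i)$ and $J=\Lambda+\sum_iw_ix_ix_i^t$. For $c\ne0$ define
\[
\se_c=(c^tJ^{-1}c)^{1/2},\qquad
\rho_c=\max_i\frac{|c^tJ^{-1}x_i|}{\se_c},\qquad
\rho=\max_i\|x_i\|_{J^{-1}} .
\]
Here $\se_c$ is the nominal standard error for $c^t\theta$ in the combined
data, and $\rho_c\le\rho$ measures the largest influence of one individual on
its estimate. These quantities depend on the combined design only. The division
into centers enters through
\[
\kappa=\sum_{\ell=1}^Lr_\ell\min\{C_a,\log(en_\ell/r_\ell)\}+\Pi,\qquad
\Pi=\|\theta\|_\Lambda^2+\sum_{\ell=1}^L\|M_\ell\theta\|^2_{\Lambda_\ell},
\]
where $a$ is any positive number with $a\le p_i\le1-a$ for all $i$.

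\begin{theorem}\label{thm:main}
Assume \eqref{model}. Let $0<\delta<1$ and suppose that
$\rho^2\kappa\le\delta/75$. With probability at least $1-\delta$, for all
$c\neq0$ simultaneously,
\[
\frac{|c^t(\widehat\theta_\BFI-\widehat\theta_\com)|}{\se_c}
\le\frac{12\rho_c\kappa}{\delta},\qquad
\frac{|c^t(\widehat\theta_\BFI-\theta-J^{-1}U(\theta))|}{\se_c}
\le\frac{12\rho_c\kappa}{\delta},
\]
and $\|J^{-1/2}\widehat A_\BFI J^{-1/2}-I\|\le4\rho\sqrt{\kappa/\delta}$.
\end{theorem}

For an asymptotic statement, let all quantities depend on $n$. Suppose that for
a constant $B$ and all $i$
\begin{equation}\label{cond}
|x_i^t\theta|\le B,\quad \|x_i\|^2\le Bd,\quad
\sum_{j=1}^nx_jx_j^t\succeq\frac nB\,I,\quad \|\Lambda\|\le B,\quad \Pi\le Br .
\end{equation}
The last condition holds if the parameters and the prior precisions are
bounded. There is no lower bound on a local sample size or on an eigenvalue of
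a local design.

\begin{corollary}\label{cor}
Assume \eqref{model} and \eqref{cond}, and let $c=c_n$ satisfy
$\rho_c=O(n^{-1/2})$, as every $c\ne0$ does if $d$ is bounded. If $dr=o(n)$,
then
\[
c^t(\widehat\theta_\BFI-\widehat\theta_\com)/\se_c=O_p(r/\sqrt n).
\]
If $r=o(\sqrt n)$, then $c^t\widehat A_\BFI^{-1}c/\se_c^2\to1$ in probability
and
\[
\frac{c^t(\widehat\theta_\BFI-\theta)}{(c^t\widehat A_\BFI^{-1}c)^{1/2}}
\;\leadsto\;{\mathcal N}(0,1).
\]
\end{corollary}

Both results are proved in Appendix III.A. So for $r=o(\sqrt n)$ the BFI
estimator is efficient, in the sense that it is asymptotically equivalent to
the combined-data estimator, and its credible intervals have the nominal
coverage. This includes clustered centers and center-specific covariates
(settings 2 and 3). If events are rare, \eqref{cond} is not appropriate, but
Theorem \ref{thm:main} still applies, with the logarithmic term in $\kappa$.

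The weighted average of the local estimates has no such property. Take two
centers of equal size with identity prior precisions, $x_i=(1,0)^t$ in the
first center and $x_i=(0,1)^t$ in the second. Corollary \ref{cor} applies with
$r=2$, whereas the weighted average converges to $\theta/2$.

\subsection{Center-specific intercepts}
If a small center has its own intercept, that intercept cannot be estimated
accurately even from the combined data. Then $\rho$ is not small and Theorem
\ref{thm:main} does not apply. The conclusion nevertheless holds for the shared
coefficients. Let
\[
x_i^t\theta=\alpha_\ell+v_i^t\gamma,\qquad z_i=(1,v_i^t)^t,\qquad i\in\cC_\ell,
\]
with $\theta=(\alpha_1,\ldots,\alpha_L,\gamma)$ and
$\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_L,\Lambda_\gamma)$. Write
$\Gamma^{-1}$ and $\widehat\Gamma^{-1}$ for the $\gamma$-blocks of $J^{-1}$ and
$\widehat A_\BFI^{-1}$.

\begin{theorem}\label{thm:int}
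Assume \eqref{model}, with $\gamma$ of fixed dimension. Suppose that all
$|\alpha_\ell|$, $\|v_i\|$ and $\|\Lambda_\ell\|$, and also $\|\gamma\|$ and
$\|\Lambda\|$, are at most $B$, and that $\Gamma\succeq(n/B)I$. If $L=o(n)$,
then $\widehat\gamma_\BFI-\widehat\gamma_\com=O_p(L/n)$. If $L=o(\sqrt n)$,
then
\[
\widehat\Gamma^{1/2}(\widehat\gamma_\BFI-\gamma)\leadsto{\mathcal N}(0,I).
\]
\end{theorem}

The proof is in Appendix III.B. For centers of equal size, $L=o(\sqrt n)$ is
the familiar condition under which the incidental parameter bias of the
combined-data estimator is negligible \cite{HN}. Here the sizes are arbitrary.

\section{Sharpness of the bounds}\label{sec:sharp}
One might expect the order $r/n$ to be caused by the irregular centers, or to
disappear with a longer Taylor expansion. Neither is the case. By the
\emph{surrogate of order $k$} we mean the combined log posterior in which each
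local log likelihood is replaced by its Taylor polynomial of degree $k$ at the
local MAP estimate. The case $k=2$ is BFI, and $k=3$ is the Bayesian version of
the proposal in \cite{MCJ}. In both examples below, $M_\ell$, $\Lambda_\ell$
and $\Lambda$ are identity matrices and \eqref{cond} holds. The $j$th unit
vector is denoted by $e_j$.

\begin{theorem}\label{thm:sharp}
{\rm(a)} Suppose that each of $L\ge2$ centers has $m$ individuals with
$x_i=\sqrt d\,e_j$, for each $j=1,\ldots,d$. Let all $p_i$ equal a fixed
$p\in(0,\frac12)$, and let $c=d^{-1/2}(1,\ldots,1)^t$. Then $r=dL$, $n=rm$, and
$\rho_c=\se_c$ is of order $n^{-1/2}$. There is an $\epsilon>0$ such that, if
$r\to\infty$ and $m/\log n\to\infty$,
\[
P\big\{c^t(\widehat\theta_\BFI-\widehat\theta_\com)\ge\epsilon\,r/n\big\}\to1 .
\]
{\rm(b)} Let $k\ge3$ be fixed, $L$ even and $\theta=(\eta,\eta)^t$. Suppose
that half of the centers have $m-1$ individuals with $x_i=e_1$ and one with
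$x_i=e_2$, and that in the other half these numbers are reversed. For every
fixed $\eta$ outside a discrete set there is an $\epsilon>0$ with the following
property. If $m\to\infty$ and $L/m\to\infty$, then with probability tending to
one the surrogate of order $k$ has no stationary point within distance
$\epsilon\,r/n$ of $\theta$.
\end{theorem}

The proof is in Appendix III.C. By part (a), identical centers already attain
the bound of Corollary \ref{cor}. The case $L=2$ shows that the relevant count
is $r$ and not $L$. The case $d=1$ shows that
$\sqrt n(\widehat\theta_\BFI-\theta)\to\infty$ in probability when
$\sqrt n\ll L\ll n/\log n$, in line with what is known for averaging \cite{RN}.
The remark in \cite[Appendix III.B]{JPC2} that the limit theory extends to
$L=o(n)$ therefore needs a correction. Under \eqref{cond} with $d$ and the
$r_\ell$ bounded, $L=o(n)$ guarantees consistency, but not efficiency.

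In part (b), $r/n=2/m$ is of larger order than $n^{-1/2}$. Thus one individual
per center from a locally rare category is enough to undo the gain in rate that
a higher order expansion may have for regular designs.

\section{Discussion}\label{sec:disc}
For logistic regression, under the conditions above, the validity of BFI does
not depend on the quality of the separate local fits. A center need not be
excluded because it is small, has no events or has collinear covariates. The
local models need not be simplified to make them identifiable. The number to
monitor is the sum of the local ranks, which the server can read from the
matrices $\widehat A_\ell-\Lambda_\ell$. In particular, the error bound does
not deteriorate when the populations in the centers differ.

The results have limits. The constant $C_a$ has not been optimized, and Theorem
\ref{thm:main} rests on expectations, which explains the factor $1/\delta$. The
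bounds identify the right order but are not meant as numerical guarantees for a
given study, and no simulations were carried out. Theorem \ref{thm:sharp}
concerns BFI and its higher order versions, not all one-shot procedures.
Center-specific slopes are covered only when $\rho$ is small. Theorem
\ref{thm:det} holds with the same proof for Poisson regression with the log
link, but our probabilistic results are for binary outcomes with the logit
link. They do not cover models with an estimated dispersion parameter.

\section*{Appendix I: Deterministic bounds}
Fix $\vartheta\in\R^d$ and write $\eta_i=x_i^t\vartheta$. For $i\in\cC_\ell$
write $\widehat\eta_i=z_i^t\widehat\phi_\ell$,
$\widehat p_i=\sigma(\widehat\eta_i)$ and
$\widehat w_i=\sigma'(\widehat\eta_i)$. With $b(s)=\log(1+e^s)$, define
\begin{align*}
K_i&=b(\eta_i)-b(\widehat\eta_i)-\widehat p_i(\eta_i-\widehat\eta_i)
=\int_{\widehat\eta_i}^{\eta_i}(\eta_i-s)\,\sigma'(s)\,ds,\\
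R_i&=\sigma(\eta_i)-\widehat p_i-\widehat w_i(\eta_i-\widehat\eta_i)
=\int_{\widehat\eta_i}^{\eta_i}(\eta_i-s)\,\sigma''(s)\,ds,
\end{align*}
and $K=\sum_iK_i$. The local score equation is
$\Lambda_\ell\widehat\phi_\ell=\sum_{i\in\cC_\ell}z_i(Y_i-\widehat p_i)$. Hence
\[
M_\ell^t\widehat A_\ell\widehat\phi_\ell
=\sum_{i\in\cC_\ell}x_i(Y_i-\widehat p_i+\widehat w_i\widehat\eta_i),\qquad
\widehat A_\BFI=\Lambda+\sum_{i=1}^n\widehat w_ix_ix_i^t .
\]
Inserting this in \eqref{bfi} and using $|\sigma''|\le\sigma'$, we find
\begin{equation}\label{ident}
\widehat A_\BFI(\widehat\theta_\BFI-\vartheta)=U(\vartheta)+\sum_{i=1}^nx_iR_i,
\qquad |R_i|\le K_i .
\end{equation}
The score equation also gives, with $\phi=M_\ell\vartheta$,
\begin{equation}\label{KT}
\sum_{i\in\cC_\ell}K_i
=l_\ell(\widehat\phi_\ell)-l_\ell(\phi)
-\widehat\phi_\ell^{\,t}\Lambda_\ell(\widehat\phi_\ell-\phi)
\le T_\ell(\vartheta)+\tfrac14\|\phi\|^2_{\Lambda_\ell},
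\end{equation}
where the inequality follows by completing the square. Take
$\vartheta=\widehat\theta_\com$, so that $U(\vartheta)=0$. Then \eqref{ident}
and \eqref{KT} prove Theorem \ref{thm:det}.

For later use, take $\vartheta=\theta$. Then $K_i$ is the Kullback--Leibler
divergence between two Bernoulli distributions, and
\[
K_i=\int_{p_i}^{\widehat p_i}\frac{\widehat p_i-s}{s(1-s)}\,ds
\ge\frac{(\widehat p_i-p_i)^2}{2(w_i+|\widehat p_i-p_i|)} .
\]
Solving this quadratic inequality yields
\begin{equation}\label{weights}
|\widehat w_i-w_i|\le|\widehat p_i-p_i|\le\sqrt{2w_iK_i}+2K_i .
\end{equation}

\section*{Appendix II: The likelihood ratio for an arbitrary design}
In this appendix we prove Theorem \ref{thm:lr}. All sums are over one center,
and all constants depend on $a$ only. After a linear reparametrization we may
assume that $z_i\in\R^{r_\ell}$.

We compare the fit with its leave-one-out versions and bound the differences by
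leverages. This is the idea behind covariance penalties and degrees of freedom
\cite{Efron,MW}. The difficulty is that, near separation, an individual can
have a large influence while contributing almost no curvature. We therefore
replace the log likelihood by a larger function that becomes flat at a random
margin, and use two different sets of leverages.

\subsection*{Appendix II.A: A dominating criterion with random margins}
Put $s_i=2Y_i-1$ and $\nu_i=|Y_i-p_i|\in[a,1-a]$. Then
\[
T_\ell(\theta)=\sup_\beta\sum_ig_i(s_iz_i^t\beta),\qquad
g_i(t)=-\log(1-\nu_i+\nu_ie^{-t}).
\]
Fix a continuously differentiable function $\psi$ with bounded derivative such
that
\[
\psi(0)=1,\qquad \psi'<0\mbox{ on }(-\infty,1),\qquad
\psi=0\mbox{ on }[1,\infty),\qquad \psi\le1+a/2 .
\]
Let $h=3\|\psi'\|_\infty/a$ and $\Psi_u(t)=\int_0^t\psi(s/u)\,ds$. The function
$\Psi_u$ is concave and nondecreasing, it is constant on $[u,\infty)$, and
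$\Psi_u(t)\le t$. We claim that
\begin{equation}\label{dom}
g_i(t)\le\nu_i\Psi_u(t)\qquad\mbox{for all $t\in\R$ and $u\ge h$.}
\end{equation}
Both sides vanish at $t=0$, and $g_i'(t)/\nu_i=\{1+(1-\nu_i)(e^t-1)\}^{-1}$.
For $t\le0$,
\[
g_i'(t)/\nu_i\ge1+a(1-e^t)\ge1+\min(a|t|/3,\,a/2)\ge\psi(t/u).
\]
For $0\le t\le2/a$,
\[
g_i'(t)/\nu_i\le(1+at)^{-1}\le1-at/3\le\psi(t/u).
\]
Integration gives \eqref{dom} for $t\le2/a$. For $t>2/a$ we have
$g_i(t)/\nu_i\le\int_0^\infty(ae^s)^{-1}ds=1/a$, whereas
$\Psi_u(t)\ge\Psi_u(2/a)\ge4/(3a)$. This proves the claim.

Draw margins $u_i$ uniformly from $[h,3h]$, independently of each other and of
the outcomes. For $\mu>0$, let $\widehat\beta$ be the unique maximizer of
\begin{equation}\label{crit}
\sum_i\nu_i\Psi_{u_i}(s_iz_i^t\beta)-\tfrac12\mu\|\beta\|^2,
\end{equation}
and let $F_\mu\ge0$ be the maximum. As $\mu\downarrow0$, $F_\mu$ increases to a
limit which, by \eqref{dom}, is at least $T_\ell(\theta)$. By monotone
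convergence it suffices to bound $\E F_\mu$ uniformly in $\mu$.

Let $\Phi_i$ be the criterion \eqref{crit} without its $i$th term, and let
$\widehat\beta^{(i)}$ be its maximizer. Put
\[
t_i=s_iz_i^t\widehat\beta,\qquad \widetilde t_i=s_iz_i^t\widehat\beta^{(i)},
\qquad \omega_i=\nu_i\psi(t_i/u_i)\in[0,2].
\]
Then $\nabla\Phi_i(\widehat\beta)=-\omega_is_iz_i$. If $\omega_i=0$, it follows
that $\widehat\beta^{(i)}=\widehat\beta$. If $\omega_i>0$, concavity gives
$0\le\Phi_i(\widehat\beta^{(i)})-\Phi_i(\widehat\beta)
\le\omega_i(t_i-\widetilde t_i)$. In both cases $t_i\ge\widetilde t_i$.

Let $\chi$ denote truncation to $[-3h,3h]$, and define
\[
\Delta_i=\chi(t_i)-\chi(\widetilde t_i)\in[0,6h].
\]
Since $\Psi_{u_i}(t)\le\Psi_{u_i}(\chi(t))\le\chi(t)$ and $\chi$ is odd,
\[
F_\mu\le\sum_i\nu_i\chi(t_i)
\le\sum_i(Y_i-p_i)\chi(z_i^t\widehat\beta^{(i)})+\sum_i\Delta_i .
\]
The vector $\widehat\beta^{(i)}$ is independent of $Y_i$. Therefore
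\begin{equation}\label{loo}
\E F_\mu\le\sum_i\E\Delta_i .
\end{equation}

\subsection*{Appendix II.B: Individuals away from their margin}
Let $\cI=\{j:-3h\le t_j\le u_j-h/2\}$. For $i\in\cI$, let $q_i$ be the diagonal
entry at $i$ of the hat matrix of the design with rows $z_j^t$, $j\in\cI$. Put
$q_i=0$ for $i\notin\cI$. Then $\sum_iq_i\le r_\ell$. We show that, for a
constant $C_1$,
\begin{equation}\label{inner}
\Delta_i\le C_1q_i\qquad\mbox{for all }i\in\cI .
\end{equation}

If $j\in\cI$ and $|t-t_j|\le h/4$, then $t/u_j\in[-13/4,11/12]$. Hence
$\nu_j\Psi''_{u_j}(t)\le-2c_1$ for a constant $c_1>0$. Fix $i\in\cI$ and put
\[
\xi=\widehat\beta^{(i)}-\widehat\beta,\qquad N^2=\sum_{j\in\cI}(z_j^t\xi)^2 .
\]
Then $\Delta_i\le|z_i^t\xi|\le\sqrt{q_i}\,N$, so we may assume that $N>0$. Let
$\tau=\min\{1,h/(4N)\}$. The concave function $\Phi_i$ does not decrease along
the segment from $\widehat\beta$ to its maximizer. Using the curvature bound
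for the terms $j\in\cI\setminus\{i\}$, and concavity for all other terms, we
get
\[
0\le\Phi_i(\widehat\beta+\tau\xi)-\Phi_i(\widehat\beta)
\le2\tau\sqrt{q_i}\,N-c_1\tau^2(1-q_i)N^2 .
\]
Choose a constant $q_0\in(0,\frac12]$ with $4\sqrt{q_0}/c_1<h/4$. If
$q_i\le q_0$, the display gives
\[
\min(N,h/4)=\tau N\le4\sqrt{q_i}/c_1<h/4 .
\]
Hence $N\le4\sqrt{q_i}/c_1$ and $\Delta_i\le4q_i/c_1$. If $q_i>q_0$, then
$\Delta_i\le6hq_i/q_0$. This proves \eqref{inner}.

\subsection*{Appendix II.C: Averaging over the margin}
The maximizer of \eqref{crit} solves
$\sum_j\nu_j\psi(t_j/u_j)s_jz_j=\mu\widehat\beta$. By the implicit function
theorem it is continuously differentiable in the margins. With
$k_j=-\nu_j\psi'(t_j/u_j)/u_j\ge0$, differentiation gives
\begin{equation}\label{ode}
\frac{\partial t_i}{\partial u_i}=H_i\,\frac{t_i}{u_i},\qquad
H_i=k_i\,z_i^t\Big(\mu I+\sum_jk_jz_jz_j^t\Big)^{-1}z_i .
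\end{equation}
The $H_i$ are the second set of leverages. They are nonnegative,
$\sum_iH_i\le r_\ell$, and $H_i=0$ whenever $t_i\ge u_i$.

Fix $i$, all outcomes, and all margins except $u=u_i$. Regard $t_i$,
$\Delta_i$, $q_i$ and $H_i$ as functions of $u$, and write $\E_u$ for the
average over $u\in[h,3h]$. Note that $\widetilde t_i$ does not depend on $u$.
We claim that
\begin{equation}\label{avg}
\E_u\Delta_i\le2C_1\E_uq_i+24h\,\E_uH_i .
\end{equation}
By \eqref{ode}, $t_i(u)=t_i(h)\exp\{\int_h^uH_i(s)s^{-1}ds\}$. So the sign of
$t_i(u)$ does not depend on $u$.

Suppose first that $t_i\le0$. For each $u$, either $t_i(u)<-3h$, and then
$\Delta_i(u)=0$, or $i\in\cI$, and then \eqref{inner} applies. Thus \eqref{avg}
holds.

Suppose next that $t_i>0$. Then $0\le\partial t_i/\partial u\le H_i$. So $t_i$
and $\Delta_i$ are nondecreasing in $u$, and
\[
D:=t_i(3h)-t_i(h)\le2h\,\E_uH_i,\qquad \Delta_i(u)\le\Delta_i(h)+D .
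\]
There are three cases.
\begin{enumerate}
\item If $D\ge h/2$, then $\Delta_i(u)\le6h\le12D$ for every $u$.
\item If $t_i(h)\ge h$, then $\omega_i=0$ at $u=h$. Hence $\Delta_i(h)=0$ and
$\Delta_i(u)\le D$ for every $u$.
\item If $D<h/2$ and $t_i(h)<h$, then $0<t_i(u)<3h/2$ for every $u$. So
$i\in\cI$ for all $u\in[2h,3h]$. For these $u$, \eqref{inner} gives
$\Delta_i(h)\le\Delta_i(u)\le C_1q_i(u)$. It follows that
$\Delta_i(h)\le2C_1\E_uq_i$.
\end{enumerate}
In each case \eqref{avg} follows.

Now take expectations in \eqref{avg}, sum over $i$ and use \eqref{loo}. This
gives $\E F_\mu\le(2C_1+24h)\,r_\ell$, which proves Theorem \ref{thm:lr}.

\section*{Appendix III: Finite sample and asymptotic theory of the BFI estimator}
In parts A and B we apply Appendix I with $\vartheta=\theta$. We do so twice:
to the actual centers, and to a single center that holds all data and uses the
prior precision $\Lambda$. The BFI estimator for that single center is
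$\widehat\theta_\com$, and its log likelihood ratio is at most
$\sum_\ell T_\ell(\theta)$. Write $K_\BFI$ and $K_\com$ for the two values of
$K$. By \eqref{KT}, \eqref{cpz} and Theorem \ref{thm:lr},
\begin{equation}\label{EK}
\E K_\BFI\le\kappa,\qquad \E K_\com\le\kappa .
\end{equation}
The symbols $\widehat\theta$, $\widehat A$, $\widehat w_i$, $R_i$ and $K$ below
refer to either of the two fits.

\subsection*{Appendix III.A: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}
Put $V=\|U(\theta)\|_{J^{-1}}$. The rank of the combined design is at most $r$,
so
\[
\E V^2={\rm tr}\{J^{-1}(J-\Lambda)\}+\|\Lambda\theta\|^2_{J^{-1}}
\le r+\|\theta\|_\Lambda^2\le\kappa .
\]
By \eqref{EK} and Markov's inequality, the event
$K_\BFI+K_\com+V^2\le3\kappa/\delta$ has probability at least $1-\delta$. We
work on this event, on which $\rho\sqrt K\le1/5$.

For $u,v\in\R^d$, \eqref{weights} and the Cauchy--Schwarz inequality give
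\begin{equation}\label{bilin}
|u^t(\widehat A-J)v|\le\max_i|u^tx_i|\,(\sqrt{2K}+2\rho K)\,\|v\|_J
\le2\sqrt K\,\max_i|u^tx_i|\;\|v\|_J .
\end{equation}
Since $|u^tx_i|\le\rho\|u\|_J$, it follows that
\[
\|J^{-1/2}\widehat AJ^{-1/2}-I\|\le2\rho\sqrt K\le2/5 .
\]
This proves the last assertion of the theorem. Together with \eqref{ident} it
gives
\[
\|\widehat\theta-\theta\|_J\le\tfrac53(V+\rho K)
\le\tfrac53V+\tfrac13\sqrt K .
\]
Next, write \eqref{ident} as
$J(\widehat\theta-\theta)-U(\theta)
=\sum_ix_iR_i-(\widehat A-J)(\widehat\theta-\theta)$, and apply \eqref{bilin}
with $u=J^{-1}c$. We obtain
\[
\frac{|c^t(\widehat\theta-\theta-J^{-1}U(\theta))|}{\se_c}
\le\rho_c\big(K+2\sqrt K\,\|\widehat\theta-\theta\|_J\big)
\le\rho_c(4K+2V^2).
\]
The right hand sides for the two fits add up to at most
$12\rho_c\kappa/\delta$. This proves Theorem \ref{thm:main}.

Under \eqref{cond} we have $\kappa=O(r)$, $\|J^{-1}\|=O(1/n)$,
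$\rho^2=O(d/n)$ and $d\le r$. So $dr=o(n)$ implies $\rho^2\kappa\to0$, and the
first part of the corollary follows from the theorem. If $r=o(\sqrt n)$, then
$dr=o(n)$ and $\rho_c\kappa\to0$. By the theorem it remains to find the limit
distribution of
\[
\frac{c^tJ^{-1}U(\theta)}{\se_c}
=\sum_{i=1}^n\frac{c^tJ^{-1}x_i}{\se_c}(Y_i-p_i)
-\frac{c^tJ^{-1}\Lambda\theta}{\se_c}.
\]
The summands are independent, centered and bounded by $\rho_c\to0$. Their total
variance is $1-c^tJ^{-1}\Lambda J^{-1}c/\se_c^2=1-O(1/n)$. The last term is at
most $(\|J^{-1}\|\,\|\Lambda\|\,\Pi)^{1/2}=O(\sqrt{r/n})$ in absolute value.
Lindeberg's theorem completes the proof.

\subsection*{Appendix III.B: Proof of Theorem \ref{thm:int}}
Here $\kappa=O(L)$, so $K=O_p(L)$ for both fits. Put $\varepsilon_i=Y_i-p_i$,
$K_{(\ell)}=\sum_{i\in\cC_\ell}K_i$, and
\[
W_\ell=\lambda_\ell+\sum_{i\in\cC_\ell}w_i,\qquad
\bar v_\ell=W_\ell^{-1}\sum_{i\in\cC_\ell}w_iv_i .
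\]
Define $\widehat v_\ell$ in the same way from the weights $\widehat w_i$. Both
vectors have norm at most $B$. For either fit, let $\widehat\Gamma$ be the
Schur complement of the intercept block in $\widehat A$. Eliminating the
intercepts from \eqref{ident} gives
\begin{equation}\label{elim}
\widehat\Gamma(\widehat\gamma-\gamma)
=\sum_\ell\sum_{i\in\cC_\ell}(v_i-\widehat v_\ell)(\varepsilon_i+R_i)
+\sum_\ell\lambda_\ell\alpha_\ell\widehat v_\ell-\Lambda_\gamma\gamma .
\end{equation}
We compare the right hand side with
$S=\sum_\ell\sum_{i\in\cC_\ell}(v_i-\bar v_\ell)\varepsilon_i$. The terms with
$R_i$ contribute at most $2BK$, and the prior terms contribute $O(L)$. From the
identity
$W_\ell(\widehat v_\ell-\bar v_\ell)
=\sum_{i\in\cC_\ell}(\widehat w_i-w_i)(v_i-\widehat v_\ell)$ and
\eqref{weights},
\[
\|\widehat v_\ell-\bar v_\ell\|
\le2B\min\Big\{1,\sqrt{2K_{(\ell)}/W_\ell}+2K_{(\ell)}/W_\ell\Big\}
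\le8B\sqrt{K_{(\ell)}/W_\ell}.
\]
Consequently
\[
\sum_\ell\|\widehat v_\ell-\bar v_\ell\|\,
\Big|\sum_{i\in\cC_\ell}\varepsilon_i\Big|
\le4BK+4B\sum_\ell W_\ell^{-1}\Big(\sum_{i\in\cC_\ell}\varepsilon_i\Big)^2
=O_p(L),
\]
because each term of the last sum has expectation at most one. So \eqref{elim}
equals $S+O_p(L)$.

For a unit vector $u$,
\[
u^t\Gamma u=u^t\Lambda_\gamma u+\sum_\ell\min_{|s|\le B}
\Big\{\sum_{i\in\cC_\ell}w_i(u^tv_i-s)^2+\lambda_\ell s^2\Big\},
\]
with the minima attained at $s=u^t\bar v_\ell$. The same formula holds for
$\widehat\Gamma$ with the weights $\widehat w_i$. It shows that
${\rm Var}(S)=\Gamma+O(L)$ and, by \eqref{weights}, that
\[
\|\widehat\Gamma-\Gamma\|\le4B^2\sum_i|\widehat w_i-w_i|=O_p(\sqrt{nL}).
\]
The eigenvalues of $\Gamma/n$ are bounded away from zero and infinity, and
$S=O_p(\sqrt n)$. For $L=o(n)$ we conclude that, for both fits,
\[
\widehat\gamma-\gamma=\Gamma^{-1}S+O_p(L/n).
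\]
This proves the first assertion. The summands of $S$ are independent and
bounded, so $\Gamma^{-1/2}S\leadsto{\mathcal N}(0,I)$. The second assertion
follows from Slutsky's lemma.

\subsection*{Appendix III.C: Proof of Theorem \ref{thm:sharp}}
{\bf Part (a).} We have $J=\{1+np(1-p)\}I$, which gives the statement on
$\rho_c$ and $\se_c$. All matrices are diagonal, so the $d$ categories are
fitted separately. We describe each category by its log odds
$\sqrt d\,\theta_j$, which has prior precision $\lambda=1/d\le1$. Then
$c^t\theta$ is the average of the log odds.

Fix a category, and let $\bar Y_\ell$ be its fraction of events in center
$\ell$. The local estimate of the log odds solves
$\sigma(\widehat\eta_\ell)+\lambda\widehat\eta_\ell/m=\bar Y_\ell$. Equation
\eqref{ident} at $\vartheta=\widehat\theta_\com$ reads
\[
\Big(\lambda+m\sum_\ell\sigma'(\widehat\eta_\ell)\Big)
(\widehat\eta_\BFI-\widehat\eta_\com)
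=m\sum_\ell\int_{\widehat\eta_\ell}^{\widehat\eta_\com}
(\widehat\eta_\com-s)\,\sigma''(s)\,ds .
\]
Since $m/\log n\to\infty$, Hoeffding's inequality shows that all $r$ event
fractions converge to $p$, uniformly in probability. So with probability
tending to one, all local and combined estimates lie in a fixed compact
interval in $(-\infty,0)$. There $\sigma''$ is bounded below by a positive
constant. On this event, for constants $\epsilon_1,\epsilon_2>0$,
\[
\widehat\eta_\BFI-\widehat\eta_\com
\ge\frac{\epsilon_1}L\sum_\ell(\widehat\eta_\ell-\widehat\eta_\com)^2
\ge\frac{\epsilon_2}L\sum_{j\le L/2}(\bar Y_{2j-1}-\bar Y_{2j})^2 .
\]
The last step uses that $\bar Y_\ell$ is a Lipschitz function of
$\widehat\eta_\ell$.

Now average over the categories. The $d\lfloor L/2\rfloor\ge r/3$ variables
$m(\bar Y_{2j-1}-\bar Y_{2j})^2$ are independent, with mean $2p(1-p)$ and
bounded variance. By Chebyshev's inequality,
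$c^t(\widehat\theta_\BFI-\widehat\theta_\com)\ge\epsilon/m=\epsilon r/n$ with
probability tending to one, for some $\epsilon>0$.

\medskip\noindent
{\bf Part (b).} The two coordinates are fitted separately, and we consider the
first. It is informed by $L/2$ groups of size $m-1$ and by $L/2$ single
individuals. The derivative of the surrogate at $t$ equals
\begin{equation}\label{sur}
\sum_{i:\,x_i=e_1}\{Y_i-P_i(t)\}-t,
\end{equation}
where $P_i$ is the Taylor polynomial of $\sigma$ of degree $k-1$ at
$\widehat\eta_i$.

For a single individual, $\widehat\eta_i=(2Y_i-1)\tau$, where $\tau$ solves
$\tau=\sigma(-\tau)$. Let $P_+$ and $P_-$ be the Taylor polynomials at $\tau$
and $-\tau$. The expectation of $Y_i-P_i(\eta)$ is
\[
f(\eta)=\sigma(\eta)\{1-P_+(\eta)\}-\{1-\sigma(\eta)\}P_-(\eta).
\]
If $f$ vanished identically, then $e^\eta\{1-P_+(\eta)\}=P_-(\eta)$ for all
$\eta$. This would force the polynomial $P_-$ to vanish, whereas
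$P_-(-\tau)=\sigma(-\tau)>0$. As $f$ is real analytic, its zeros form a
discrete set. Fix $\eta$ with $f(\eta)\ne0$.

The following estimates are uniform over $|t-\eta|\le|f(\eta)|/m$. By the law
of large numbers, the single individuals contribute $Lf(\eta)/2+o_p(L)$ to
\eqref{sur}. For an individual in one of the groups, write
\[
Y_i-P_i(t)=\{Y_i-\sigma(\eta)\}+\{\sigma(\eta)-\sigma(t)\}+\{\sigma(t)-P_i(t)\}.
\]
The first terms add up to $O_p(\sqrt{Lm})=o_p(L)$. The second terms add up to
at most $L|f(\eta)|/8$ in absolute value, because $\sigma'\le1/4$.

The third term is $O(|t-\widehat\eta_i|^k)$, because $\sigma^{(k)}$ is bounded.
If the event fraction $\bar Y$ of the group lies in a small fixed neighborhood
of $\sigma(\eta)$, the score equation gives
$|\widehat\eta_i-\eta|=O(|\bar Y-\sigma(\eta)|+1/m)$. The complementary event
has exponentially small probability, and $|\widehat\eta_i|\le m$ always. Hence
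$\E|\widehat\eta_i-\eta|^k=O(m^{-k/2})$. The third terms therefore add up to
$O_p(Lm^{1-k/2})$, which is $o_p(L)$ since $k\ge3$.

Thus, with probability tending to one, \eqref{sur} has no zero with
$|t-\eta|\le|f(\eta)|/m$. Since $r/n=2/m$, part (b) holds with
$\epsilon=|f(\eta)|/2$.

\end{document}
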